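# Stable Reference Atoms: The Optimal Jump Rate of Complete Distance–Angle Representations of Random Crystals

Claude

*Autonomous unpublished manuscript*

## Abstract

Crystal property predictors often describe a crystal by a list of distances, bond angles and dihedral angles. PerCNet chooses this list so as to determine the crystal. However, the choice depends on the atomic positions, so a tiny displacement can change the list. We determine how rare these jumps can be made.

Fix a lattice whose shortest vector has length $\lambda$. Place $N$ identical atoms uniformly at random in its unit cell, at unit density, and displace them by Gaussian noise of size $\varepsilon$. Let $\lambda$ and $r$ exceed an absolute constant. We first prove that every complete rule that ignores atom labels and has mean cutoff at most $r$ changes its list with probability $\Omega(\min\{1,\varepsilon\sqrt{N/\min(r,\lambda)}\})$, however long the list is. We then construct a complete rule that attains this bound. The rule is nonlocal, and we give no efficient implementation.

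For a cubic cell, the optimal jump probability per unit noise is therefore $\Theta(\sqrt N)$ at constant mean cutoff and $\Theta(N^{1/3})$ without a cutoff. For PerCNet it is $\Omega(N)$. We also deduce that the least perimeter of a $\mathbb Z^{3N}$-tile of $(\mathbb R^3)^N$ that is symmetric in its $N$ factors is $\Theta(N^{2/3})$.

## 1 Introduction

A crystal representation should separate different crystals, and it should change little when the atoms move little. PerCNet, by Huang, Xing, Ji and Yang [1], addresses the first requirement. It gives each atom $i$ two reference atoms, its nearest neighbor $k_i$ and a second neighbor $t_i$. Each edge then carries a distance $d$, an angle $\alpha$ and two dihedral angles $\beta,\gamma$, with the angles measured against these references.

This design conflicts with the second requirement. When another atom becomes the nearest neighbor of $i$, all angles at $i$ are replaced by different angles. For a finite molecule, one can avoid such jumps by recording every distance, angle and dihedral angle. A crystal has infinitely many of these, so a selection must be made.

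We ask how far a better selection can reduce the jumps. We measure them by the *jump rate*, the probability per unit noise that the list changes for a uniformly random crystal. For a cubic cell, this distribution and this noise are the ones used for atomic coordinates in diffusion models for crystal generation [11].

The paper makes three contributions. All concern one chemical species and a fixed lattice, with $\lambda$ and $r$ larger than an absolute constant.

- **Lower bounds.** Every complete, label-independent selection with mean cutoff at most $r$ has rate $\Omega(\sqrt{N/\min(r,\lambda)})$ (Theorem 1). A selection that is decided within a radius $\rho\le c\lambda$, and that leaves out only isolated atoms, has rate $\Omega(N/\rho^2)$ (Theorem 2). PerCNet has rate $\Omega(N)$ (Corollary 1).
- **A matching construction.** With other reference atoms, at most $2N$ rows $(d,\alpha,\beta)$ determine almost every crystal, and the rate is $O(\sqrt{N/\min(r,\lambda)})$ (Theorem 3).
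- **A sharp tiling bound.** The least perimeter of a $\mathbb Z^{3N}$-tile that is invariant under permuting $N$ points of $\mathbb R^3$ is $\Theta(N^{2/3})$ (Corollary 2). Earlier results place it between $\sqrt N$ and $N/\sqrt{\log N}$.

## 2 Related work

CGCNN [2] and Matformer [3] represent a crystal by a periodic graph with distances. ComENet [4] uses nearest neighbors as references for molecules. PerCNet [1] uses such references for crystals, and ComFormer [5] uses lattice vectors. Li et al. [6] point out that nearest-neighbor references fail at ties.

Dym, Lawrence and Siegel [7] prove that continuous canonicalization of point clouds is impossible for several groups, and jump frequencies of canonicalizations are measured empirically in [9]. A list of measurements need not order the atoms or fix a pose, so these results do not bound its jump rate. Weighted frames [7, 8] and pointwise distance distributions [10] obtain continuity by leaving the format of a single unweighted list of atom tuples. We know of no earlier quantitative lower bound for that format.

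The closest mathematical work concerns $\mathbb Z^n$-tiles of $\mathbb R^n$. Their least surface area is $\Theta(\sqrt n)$, by Kindler, O'Donnell, Rao and Wigderson [12]. Braverman and Minzer [13] show that it becomes $\Theta(n/\sqrt{\log n})$ for tiles invariant under all coordinate permutations.

We take from [13] the idea of exchanging two nearby points. Their points lie on a circle, where they must collide to change places. In three dimensions they need not, and we instead combine a Peierls contour count with a Poincaré inequality on small boxes. The latter step resembles the local exclusion argument of Dyson and Lenard [16], and the resulting square root resembles Talagrand's inequality [17]. Our construction uses Hellinger distance and correlated sampling, as in [12, 14, 15]. Its additional ingredient is a set of unlabeled markers, which makes that method independent of atom labels.

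## 3 Notations and Definitions

### 3.1 Crystal Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences, and $r_0$ is a sufficiently large absolute constant. Terms $o(\varepsilon)$ refer to $\varepsilon\to0$ with everything else fixed.

Fix a lattice $\Lambda\subset\mathbb R^3$ with cell volume $N$, and put $\mathbb T=\mathbb R^3/\Lambda$. We assume that its shortest nonzero vector has length $\lambda\ge r_0$. A crystal is given by $x=(x_1,\dots,x_N)\in(\mathbb R^3)^N$. Its *atoms* are the labels $a=(i,v)\in\{1,\dots,N\}\times\Lambda$. Atom $a$ has *index* $i$ and position $x_a=x_i+v$, and positions are assumed distinct. We write $a+v'=(i,v+v')$.

A *relabeling* is a bijection $\pi$ of the atoms with $\pi(a+v)=\pi(a)+v$. It acts by $(\pi x)_{\pi a}=x_a$. It permutes the indices and changes which copies are listed in the unit cell, without changing the material.

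Take a reduced basis of $\Lambda$, so that $\lambda=|l_1|\le|l_2|\le|l_3|$ and $|l_1||l_2||l_3|\le\sqrt2N$ [18, Ch. II]. In particular, $\lambda\le CN^{1/3}$. For $s\le\lambda/2$, put $n_k=2\lfloor |l_k|/(2s)\rfloor$ and $e_k=l_k/n_k$. The *$s$-grid* is the tiling by half-open parallelepipeds spanned by $e_1,e_2,e_3$. Each has diameter at most $6s$ and volume between $s^3/\sqrt2$ and $8s^3$. Its opposite faces are at least $s/\sqrt2$ apart.

### 3.2 Definition of Selection Schemes

A *measurement* is an ordered tuple of two, three or four atoms. Its value is the corresponding distance, angle or signed dihedral angle, with a special symbol for an undefined angle. A *template* is a $\Lambda$-invariant set of measurements that is finite modulo $\Lambda$. There are countably many templates.

**Definition 3.1 (Selection Scheme).** A *scheme* is a measurable map from crystals $x$ to templates $T(x)$ such that $T(\pi x)=\pi T(x)$ for every relabeling $\pi$.

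- It is *periodic complete* if $T(x)$ and its values determine the crystal up to a proper rigid motion.
- It is *rigid-motion invariant* if $T(Rx+u)=RT(x)$ for every translation $u$ and every rotation $R$ preserving $\Lambda$. Here $R(i,v)=(i,Rv)$.

For the lower bounds, a scheme need only be defined almost everywhere.

An atom is *attached* if it shares a measurement with an atom of another index. A complete scheme attaches every atom. Otherwise some $x_i$ could be moved without changing any recorded value.

The *reach* $r_a$ of an atom is its largest distance to an atom with which it shares a measurement, or $0$ if there is none. It depends only on the index of $a$.

**Definition 3.2 (Locality).** A scheme is *$\rho$-local* if all reaches are at most $\rho$, and the set of measurements containing an atom is determined by the labels and positions of the atoms within distance $\rho$ of it.

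For an edge between atoms $i$ and $j$, PerCNet records $(i,j)$, $(k_i,i,j)$, $(t_i,i,k_i,j)$ and $(k_j,j,i,k_i)$. With a fixed cutoff $\kappa$, this is a $3\kappa$-local scheme. We call the first three measurements the *row of $j$ with references $(i,k_i,t_i)$*. Their values $(d,\alpha,\beta)$ are the spherical coordinates of $j$ in the frame of the references.

### 3.3 Definition of the Jump Rate

From now on, $x_1,\dots,x_N$ are independent and uniform in a unit cell. The vector $g\in(\mathbb R^3)^N$ is an independent standard Gaussian.

**Definition 3.3 (Jump Rate).** The *mean cutoff* of a scheme is $\mathbb E[N^{-1}\sum_i r_i]$. Its *jump probability* and *jump rate* are
$$p(\varepsilon)=\Pr[T(x+\varepsilon g)\ne T(x)],\qquad J=\sup_{\varepsilon>0}\frac{p(\varepsilon)}{\varepsilon}.$$

These quantities do not depend on the choice of unit cell. Given $g$, the crystal $x+\varepsilon g$ is again uniform modulo $\Lambda^N$. Hence
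$$p(\varepsilon+\eta)\le p(\varepsilon)+p(\eta).\tag{1}$$
Also $p(\varepsilon)\to0$ as $\varepsilon\to0$, because translation is continuous in $L^1$ and there are countably many templates. Dividing $\varepsilon$ into steps of length $\eta$ and a remainder gives $p(\varepsilon)/\varepsilon\le\liminf_{\eta\to0}p(\eta)/\eta$. Therefore
$$J=\lim_{\varepsilon\to0}p(\varepsilon)/\varepsilon.\tag{2}$$

For $r\in[r_0,\infty]$, we write $\bar r=\min(r,\lambda)$.

## 4 Lower Bounds on the Jump Rate

**Theorem 1.** Let $\lambda\ge r_0$ and $r\in[r_0,\infty]$. Suppose a scheme has mean cutoff at most $r$ and almost surely attaches every atom. Then, for every $\varepsilon>0$,
$$p(\varepsilon)\ge c\min\Big\{1,\ \varepsilon\sqrt{N/\bar r}\Big\}.$$

The theorem covers all periodic complete schemes. It also covers a list of reference triples alone, provided each atom has a reference of another index. Smoothing the radial cutoff therefore does not remove the obstruction.

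**Theorem 2.** Let $r_0\le r\le\rho\le c\lambda$. Suppose a $\rho$-local scheme has all reaches at most $r$, and attaches every atom that has another atom at distance less than $r/3$. Then $J\ge cN/\sqrt{r\rho^3}$.

**Corollary 1.** If $\lambda\ge C$, the scheme that pairs each atom with its nearest neighbor has $J\ge cN$.

The template of PerCNet displays the nearest neighbor of every atom. It therefore changes at least this often, whichever admissible cutoff is used.

The proofs have three steps. We first study pairs of atoms that a template treats identically. We then find many nearby pairs that it treats differently. Finally, we show that $K$ such pairs force a rate of order $\sqrt K$.

### 4.1 Twin Atoms

For atoms $a,b$ of different indices, let $\sigma_{ab}$ be the relabeling that exchanges $a+v$ and $b+v$ for all $v\in\Lambda$. Call $a$ and $b$ *twins* if $\sigma_{ab}T(x)=T(x)$. Let $[a]$ consist of $a$ and its twins. By definition, $[a]$ contains no other translate of $a$.

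**Lemma 1.** Let $a$ be attached.

1. Every twin of a member of $[a]$ belongs to $[a]$.
2. If $b\in[a]$, then $|x_a-x_b|\le r_a+r_b$.

*Proof.* For the first part, let $b$ be a twin of $a$, and let $b'$ be a twin of $b$. If $a$ and $b'$ have different indices, then $\sigma_{ab'}=\sigma_{ab}\sigma_{bb'}\sigma_{ab}$ fixes $T(x)$.

Otherwise $b'=a+v$. Then $\sigma_{ab}\sigma_{bb'}$ shifts the copies of $a$ by $-v$, shifts the copies of $b$ by $v$, and fixes all other atoms. Apply its powers to a measurement containing $a$ and an atom of another index. Each application changes the lattice offset between these two atoms by $v$ or $2v$. Since $T(x)$ is finite modulo $\Lambda$, we get $v=0$.

For the second part, let $b\neq a$, and take a measurement containing $a$ and an atom $a'$ of another index. If $a'$ is not a copy of $b$, the image of this measurement under $\sigma_{ab}$ contains $b$ and $a'$. The triangle inequality gives the claim. If $a'=b+v$, the image contains $b$ and $a+v$. Then $|x_b+v-x_a|\le r_a$ and $|x_a+v-x_b|\le r_b$, so $2|x_a-x_b|\le r_a+r_b$. ∎

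### 4.2 Counting Nearby Pairs That Are Not Twins

Use the $s$-grid for a large absolute constant $s$, with $r_0$ much larger than $s$. Call its cells *boxes*, and let $V$ be their volume. We take $s$ large enough that a box holds fewer than two atoms with probability at most $1/100$.

A *domino* is the union of a box $B$ with $B+e_1$ or with $B+e_2$. Its atoms have distinct indices. It is *split* if it contains two atoms that are not twins.

Fix an integer $1\le m\le n_1$ and write $B'=B+me_1$. Call $B$ *separated* if $B$ contains an attached atom $a$ and $B'$ contains an atom outside $[a]$.

**Lemma 2.** Let $\mathcal B$ be a nonempty set of boxes modulo $\Lambda$. Suppose the expected fraction of its boxes that are not separated is at most $1/10$. Then, with probability at least $1/2$, there are at least $c|\mathcal B|/m$ split dominoes modulo $\Lambda$ within distance $Cm$ of $\mathcal B$.

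*Proof.* Draw each layer $\{B+k_1e_1+k_2e_2:k_1,k_2\in\mathbb Z\}$ as a planar grid of unit squares, with the maximum metric. The edges of this grid correspond to dominoes. A *trail* is a walk along distinct edges.

*Empty boxes are rare along trails.* Call a box *regular* if the following holds for each $n\le m$: on every trail of $n$ edges starting within distance $n$ of its center, at most $n/2$ edges border an empty box.

There are at most $4n^24^n$ such trails. Each borders at most $2n$ boxes, and these lie in a square of side $n+2\le2n_1\le2n_2$. Thus at most four of them are equivalent modulo $\Lambda$. A violating trail borders at least $n/8$ empty boxes, so at least $n/32$ inequivalent ones. Any $q$ given inequivalent boxes are all empty with probability at most $e^{-qV}$. Summing over trails and subsets of bordering boxes, a box fails to be regular with probability at most
$$\sum_{n\ge1}4n^2\,16^n e^{-Vn/32}\le\frac1{100},$$
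once $s$ is large.

*Separated boxes produce split dominoes.* Call a box a *source of size $n$* if $1\le n\le m$ and at least $n/8$ inequivalent split edges lie within distance $2n$ of its center. We claim that if $B$ is separated and $B,B'$ are regular, then $B$ or $B'$ is a source.

Take $a$ as in the definition of separation. Let $S$ be the set of boxes in the layer that contain a member of $[a]$. By Lemma 1, a member of $[a]$ and a nonmember are never twins. So if $B'\in S$, all four sides of $B'$ are split, and $B'$ is a source of size 1.

Suppose $B'\notin S$. The boundary of $S$ is a graph with even degrees. The segment joining the centers of $B$ and $B'$ crosses it an odd number of times. Hence it crosses some connected component $Z$ an odd number of times. There are two cases.

- Suppose $Z$ has $n\le m$ edges. Then $Z$ bounds a finite set of squares containing exactly one of $B,B'$. An Euler tour of $Z$ is a trail of $n$ edges starting within distance $n$ of the center of that box.
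- Otherwise, $Z$ contains a trail of $n=m$ edges starting at an endpoint of a crossed edge. Use part of an Euler tour if $Z$ is finite, and a path if it is infinite. This trail starts within distance $m$ of the center of $B$.

By regularity, at least $n/2$ edges of the trail have nonempty boxes on both sides. Each is split, since exactly one of its boxes is in $S$. At most four of these edges are equivalent modulo $\Lambda$. This proves the claim.

*Counting.* The expected fraction of $B\in\mathcal B$ that violate the hypotheses of the claim is at most $0.12$. By Markov's inequality, with probability at least $1/2$ at least half of the boxes satisfy them. There are then at least $|\mathcal B|/4$ sources modulo $\Lambda$.

Assign one size to each of these sources. In each layer modulo $\Lambda$, examine them in decreasing order of size. Keep a source if its closed ball of radius $2n$ misses the balls already kept. Every source is within distance $4n$ of a kept source of some size $n$. Hence
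$$|\mathcal B|/4\le\sum_{\rm kept}(8n+1)^2\le81m\sum_{\rm kept}n.$$
The kept balls are disjoint, so they contain at least $\sum_{\rm kept}n/8$ split dominoes. ∎

### 4.3 From Split Dominoes to Jumps

For $U\subset\mathbb T$, let $p_U(\varepsilon)$ be the probability that $T(x)$ and $T(x+\varepsilon g)$ differ in a measurement involving an index $i$ with $x_i\in U$. Thus $p_{\mathbb T}=p$.

**Lemma 3.** For every scheme and all $K,\varepsilon>0$,
$$\Pr[U\text{ contains at least }4K\text{ split dominoes}]\le32\,p_U(\varepsilon)+\frac{C}{K\varepsilon^2}.$$

*Proof.* Since $n_1,n_2$ are even, the dominoes form four $\Lambda$-periodic tilings. Fix one. It suffices to show that $K$ or more of its dominoes inside $U$ are split with probability at most $8p_U(\varepsilon)+C/(K\varepsilon^2)$.

Choose a unit cell made of dominoes of this tiling. The domain of $x$ is then a disjoint union of products $\Omega=D_1\times\dots\times D_N$ of dominoes. Fix $\Omega$, and put $I=\{i:D_i\subset U\}$. For any crystal $y$, let $T_I(y)$ consist of the measurements of $T(y)$ that involve an index in $I$. For each possible value $\tau$, define
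$$A_\tau=\{y:T_I(y)=\tau\},\qquad f_\tau(y)=\Pr_g[y+\varepsilon g\in A_\tau].$$

For distinct $i,j\in I$ with $D_i=D_j$, let $\sigma$ be the relabeling that exchanges $y_i$ and $y_j$. It preserves $\Omega$ and satisfies $T_I(\sigma y)=\sigma T_I(y)$. It also fixes every measurement that involves no index in $I$. So $(i,0)$ and $(j,0)$ are twins at $y\in A_\tau$ exactly when $\sigma\tau=\tau$.

Call $\tau$ *rich* if at least $K$ different dominoes carry such a pair with $\sigma\tau\ne\tau$. We must bound the probability that $T_I(x)$ is rich.

Fix a rich $\tau$, write $A=A_\tau$ and $f=f_\tau$, and use norms in $L^2(\Omega)$. Pairs in different dominoes are disjoint, so one of them satisfies
$$\|\nabla_if\|^2+\|\nabla_jf\|^2\le\|\nabla f\|^2/K.$$
On a convex set, the $L^2$ distance of a function from its mean is at most the diameter times the $L^2$ norm of its gradient [19]. Apply this on $D_i\times D_j$, with the other variables fixed. The mean is invariant under $\sigma$, so $\|f-f\circ\sigma\|^2\le C\|\nabla f\|^2/K$. Since $A$ and $\sigma A$ are disjoint,
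$$2|A\cap\Omega|=\|1_A-1_A\circ\sigma\|^2\le8\|1_A-f\|^2+\frac CK\|\nabla f\|^2.\tag{3}$$

Two pointwise bounds let us sum over $\tau$. First,
$$\sum_\tau(1_{A_\tau}(y)-f_\tau(y))^2\le\sum_\tau|1_{A_\tau}(y)-f_\tau(y)|=2\Pr_g[T_I(y+\varepsilon g)\ne T_I(y)].$$
Second, $\nabla f_\tau(y)=\varepsilon^{-1}\mathbb E[g\,1_{A_\tau}(y+\varepsilon g)]$. The coordinates of $g$ are orthonormal, so Bessel's inequality gives $|\nabla f_\tau|^2\le f_\tau/\varepsilon^2$. Hence $\sum_\tau|\nabla f_\tau|^2\le\varepsilon^{-2}$.

Now sum (3) over all rich $\tau$ and all $\Omega$, and divide by twice the total volume. ∎

### 4.4 Proofs of the Lower Bounds

*Proof of Theorem 1.* Put $r^*=100Vr$ and $m=\min\{n_1,\lceil3r^*/s\rceil+1\}$, so that $m\le C\bar r$. Let $\mathcal B$ consist of all $N/V$ boxes. We check the hypothesis of Lemma 2.

If $m=n_1$, then $B'=B+l_1$. Every nonempty box is separated, because $a+l_1\notin[a]$.

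If $m<n_1$, then $B$ and $B'$ are more than $2r^*$ apart. By Lemma 1, $B$ is separated whenever both boxes are nonempty and contain no atom of reach above $r^*$. The expected number of indices with reach above $r^*$ is at most $Nr/r^*=|\mathcal B|/100$. So the expected fraction of boxes that are not separated is at most $4/100$.

Lemma 2 now gives $cN/\bar r$ split dominoes with probability at least $1/2$. Lemma 3 gives $p(\varepsilon)\ge1/128$ for all $\varepsilon\ge\varepsilon_0=C\sqrt{\bar r/N}$. For $\varepsilon<\varepsilon_0$, apply (1) with $\lceil\varepsilon_0/\varepsilon\rceil$ steps to obtain $p(\varepsilon)\ge\varepsilon/(256\varepsilon_0)$. ∎

*Proof of Theorem 2.* Take $m=\lceil3r/s\rceil+1\le n_1$. Two atoms in one box are attached. By Lemma 1, $B$ is therefore separated whenever it holds two atoms and $B'$ holds one.

Fix $z\in\mathbb T$, and let $\mathcal B$ consist of the boxes meeting the ball of radius $\rho$ about $z$. Let $U_k$ be the ball of radius $(C_1+k)\rho$ about $z$, for a large constant $C_1$. By Lemma 2, $U_0$ contains $c\rho^3/r$ split dominoes with probability at least $1/2$. By Lemma 3,
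$$p_{U_0}(\varepsilon)\ge1/128\quad\text{for }\varepsilon\ge\varepsilon_0=C\sqrt{r/\rho^3}.$$
Here $\varepsilon_0\le1/2$, since $r_0$ is large.

For $\varepsilon<\varepsilon_0$, put $n=\lceil\varepsilon_0/\varepsilon\rceil$, so that $n\varepsilon\le1$. During $n$ steps of size $\varepsilon$, an atom starting in $U_0$ stays in $U_1$ unless $|g_i|>\rho$. Hence
$$p_{U_0}(n\varepsilon)\le n\,p_{U_1}(\varepsilon)+|U_0|\Pr[|g_1|>\rho].$$
The last term is at most $1/256$. So $p_{U_1}(\varepsilon)\ge\varepsilon/(512\varepsilon_0)$.

A maximal packing gives $q\ge cN/\rho^3$ centers $z$ whose balls $U_3$ are disjoint. Let $E_1,\dots,E_q$ be the events defining $p_{U_1}(\varepsilon)$ for these centers. Condition on $\varepsilon\max_i|g_i|\le1$, which fails with probability $o(\varepsilon)$. Condition also on which indices lie in each ball $U_3$.

By locality, each $E_j$ now depends only on the pairs $(x_i,g_i)$ in its own ball. The events are therefore conditionally independent. There are finitely many allocations of indices, and for each one the conditional probabilities tend to zero with $\varepsilon$. Consequently
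$$p(\varepsilon)\ge(1-o(1))\sum_j\Pr[E_j]-o(\varepsilon).$$
By (2), $J\ge q/(512\varepsilon_0)\ge cN/\sqrt{r\rho^3}$. ∎

*Proof of Corollary 1.* Keep only the nearest-neighbor pairs of length at most $r$. This truncated scheme is $2r$-local, so its rate is at least $cN/r^2$ by Theorem 2.

It changes only if a nearest neighbor changes or a nearest-neighbor distance crosses $r$. Up to an event of probability $o(\varepsilon)$, a crossing for indices $i,j$ requires two things. Their distance must be within $\varepsilon(|g_i|+|g_j|)$ of $r$, and no other atom may lie within $r/2$ of atom $i$. Summing over $i,j$ bounds the probability of a crossing by $CNr^2e^{-cr^3}\varepsilon+o(\varepsilon)$.

The full scheme thus has rate at least $N(cr^{-2}-Cr^2e^{-cr^3})$. Choose $r$ to be a large absolute constant. ∎

## 5 Proposed Selection Scheme

### 5.1 Markers and Reference Atoms

The lower bound suggests treating most nearby atoms identically. We therefore divide space into blocks and let all atoms in a block share three reference atoms. Atoms crossing block faces would still cause a rate of order $N/\bar r$. To obtain its square root, we assign atoms near a face to blocks by means of *markers*, which usually stay fixed when the atoms move.

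Put $h=\bar r/C_0$, where $C_0$ is a large constant and $r_0$ is much larger than $C_0$. The *blocks* are the cells of the $h$-grid, and $e_1,e_2,e_3$ now denote its edge vectors. Let $F$ be the union of their faces, and let $z_Q$ be the center of a block $Q$.

**Marker distribution.** Fix a smooth $\psi\ge0$, supported in the ball of radius $1/4$, with $\int\psi^2=1$. For a crystal $y$, let $\delta_i$ be the smaller of $1$ and the distance from atom $i$ to its nearest neighbor. Choose a uniformly random set $I_0$ of three indices. Put $\theta_i=\pi/2$ for $i\in I_0$, and otherwise
$$\theta_i=\frac\pi2\min\{1,\max\{0,2-\operatorname{dist}(y_i,F)\}\}.$$
Independently for each $i$, with probability $\sin^2\theta_i$, place a marker in $\mathbb T$ with density $\delta_i^{-3}\psi((\cdot-y_i)/\delta_i)^2$.

List the markers in uniformly random order, forgetting $I_0$ and their owners. Let $\mu_y$ be the resulting probability density on $W=\bigsqcup_{n=3}^N\mathbb T^n$. It is unchanged by relabeling $y$. Owners can be recovered from $y$: a marker is within $\delta_i/4$ of its owner and at least $3\delta_i/4$ from every other atom.

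**Pose.** Let $G$ be the group of rotations preserving $\Lambda$, so $|G|\le24$. Fix an open Dirichlet fundamental cone $\mathcal C$ for the finite group $\pm G$. Outside at most $48^2$ *exceptional planes* through the origin, each vector is mapped into $\mathcal C$ by exactly one element of $\pm G$.

**Seed.** The seed consists of a uniform point $u$ of the unit cell and an independent Poisson process $\Pi$ of unit intensity on $W\times\mathbb R_+\times\mathbb R_+$. We will fix one seed for all crystals.

> **Algorithm 1: Selecting the template $T(x)$.**
>
> 1. Find the closest pair of atoms, up to $\Lambda$. Choose the unique ordering $(a,b)$ and rotation $R\in G$ with $R(x_b-x_a)\in\mathcal C$. Set $y_i=R(x_i-x_a)+u$.
> 2. Among the points $(w,\xi,t)\in\Pi$ with $\xi<\mu_y(w)$, take the one with least $t$. Use its first coordinate $w(y)$ as the markers, extended periodically.
> 3. Assign each marked atom to the block containing its marker. Assign each other atom to the block containing the atom.
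> 4. For each block $Q$, take the three markers nearest to $z_Q$ in $\mathbb T$, in order, and their copies nearest to $z_Q$. Their owners are the references $(i_Q,k_Q,t_Q)$.
> 5. With these references, record the row of every atom assigned to $Q$. Also record the rows of the reference atoms of $Q$, $Q+e_1$, $Q+e_2$ and $Q+e_3$.
> 6. Return this template, with $R^{-1}$ applied to its labels.

For almost every seed, the algorithm is well defined for almost every $x$. Call $x$ *exceptional* if it is not, or if three atoms of distinct indices are collinear. These crystals form a null set that is invariant under relabelings and under the rigid motions of Definition 3.1. For them, record all measurements of diameter at most $10|l_3|$.

**Theorem 3.** Let $\lambda\ge r_0$ and $r\in[r_0,\infty]$. For some seed, Algorithm 1 defines a periodic complete, rigid-motion invariant scheme with mean cutoff at most $r$ and
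$$J\le C\sqrt{N/\bar r}.$$
For almost every crystal, it records at most $2N$ rows modulo $\Lambda$. If $\bar r\ge C\sqrt{\log N}$, the seed can also be chosen so that all reaches are at most $r$ with probability at least $1-1/N$.

We prove completeness, the cutoff bound and the jump bound in turn.

### 5.2 Proof of Invariance and Periodic Completeness

A rigid motion from Definition 3.1 changes $y$ only by a common lattice translation, which fixes every template. A relabeling of $x$ relabels $y$ and leaves $w(y)$ unchanged. Steps 3–5 use only positions and markers. This proves both invariances.

Suppose $x$ is not exceptional. The references of a block have distinct indices, so they are not collinear, and their own rows record this fact. They define a right-handed frame. The rows of $Q$ locate its assigned atoms in this frame. They also locate the frames of $Q+e_1$, $Q+e_2$ and $Q+e_3$. Since the grid is connected, placing one frame places every atom.

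If $x$ is exceptional, any atoms $a,a+l_1,a+l_2$ serve as references for $a+l_3$ and for a copy of every other atom. This determines the lattice and the unit cell.

Finally, Step 5 records at most $N+12\sqrt2N/h^3\le2N$ rows modulo $\Lambda$.

### 5.3 Proof of the Cutoff Bound

Here probabilities include the seed. Modulo $\Lambda^N$, we have $y=Rx+u'$, where $u'$ is uniform and independent of $x$. There are at most 24 choices of $R$, so $y$ has density at most 24 relative to the uniform law. It thus suffices to make the estimates for uniform $y$.

Atoms within distance 1 of $F$ are always marked. Let $\Delta(z)$ be the third smallest distance in $\mathbb T$ from $z$ to such an atom. Set $\Delta(z)=\operatorname{diam}\mathbb T$ if there are fewer than three. The references of $Q$ lie within $\Delta(z_Q)+1/2$ of $z_Q$.

For $Ch\le t\le\operatorname{diam}\mathbb T$, a ball of radius $t$ in $\mathbb T$ contains at least $ct/h$ blocks. To see this, take points spaced $13h$ apart along a shortest geodesic from its center. Each block has volume at least $ch^2$ within distance 1 of $F$. So the number of always-marked atoms in the ball is binomial with mean at least $cth$, and
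$$\Pr[\Delta(z)>t]\le Ce^{-cth}\qquad(t\ge Ch).\tag{4}$$
In particular, $\mathbb E\Delta(z)\le Ch$. The same holds for the function $\Delta_j\ge\Delta$ computed without index $j$, which is independent of $y_j$.

The row of an assigned atom $j$ has diameter at most $2\Delta_j(y_j)+Ch$. A row of $Q$ for a reference atom of $Q'$ has diameter at most $C(h+\Delta(z_Q)+\Delta(z_{Q'}))$. The sum of the reaches is at most four times the sum of the row diameters. So the mean cutoff, averaged over seeds, is at most $Ch$.

If $h\ge C\sqrt{\log N}$, then (4) and a union bound over blocks show that all rows have diameter at most $Ch$, except with probability $1/(4N)$.

### 5.4 Proof of the Jump Bound

Put $x'=x+\varepsilon g$, and let primes denote the corresponding quantities. Consider three events.

- (A) The pose $(a,b,R)$ changes.
- (B) The pose is unchanged, but $\max_i|y_i'-y_i|\ge\min_i\delta_i/8$.
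- (C) Neither (A) nor (B) occurs, but $w(y')\ne w(y)$.

Suppose none occurs. Then each marker keeps its owner, since it is within $3\delta_i/8$ of that atom and at least $5\delta_i/8$ from all others. Each unmarked atom stays in its block, since it started more than distance 1 from $F$. Hence $T(x')=T(x)$ almost surely. It remains to bound the three probabilities.

**Event (A).** By volume, the closest pair $\{i,j\}$ has a difference vector $v$ of length $t\le2$. Outside an event of probability $o(\varepsilon)$, the pose can change in only two ways.

- Another pair $\{i',j'\}$ has a difference vector $v'$ with $t\le|v'|\le t+\varepsilon(|g_i|+|g_j|+|g_{i'}|+|g_{j'}|)$.
- The vector $v$ is within $\varepsilon(|g_i|+|g_j|)$ of an exceptional plane.

For fixed distinct pairs, $v$ and $v'$ are independent and uniform in $\mathbb T$, even if the pairs share an index. They are also independent of the remaining atoms, of which there are at least $N-4$. Those atoms must be pairwise at least $t$ apart. Place them one at a time, each avoiding the disjoint balls of radius $t/2$ about the earlier ones. This shows that the probability is at most $e^{-cNt^3}$.

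A slab of width $\eta$ meets a sphere of radius $t$ in area at most $2\pi t\eta$. A union bound over pairs therefore gives
$$\Pr[\mathrm A]\le C\varepsilon\int_0^2\Big(N^4\frac{t^4}{N^2}+N^2\frac tN\Big)e^{-cNt^3}\,dt+o(\varepsilon)\le CN^{1/3}\varepsilon+o(\varepsilon).$$

**Event (B).** We have $|y_i'-y_i|\le\varepsilon(|g_i|+|g_a|)$, where $g_a$ is the noise at the index of $a$. Also
$$\Pr[\delta_i\le t]\le\tfrac43\pi t^3.\tag{5}$$
For fixed $N$, it follows that $\Pr[\mathrm B]=O(\varepsilon^3)$. Note that (5) also gives $\mathbb E\delta_i^{-2}\le C$.

**Event (C).** The regions under the graphs of $\mu_y$ and $\mu_{y'}$ each have measure 1. The earliest point of $\Pi$ over their union is uniform in that union. If it lies in their intersection, both runs select it. Thus
$$\Pr_\Pi[w(y)\ne w(y')]\le\|\mu_y-\mu_{y'}\|_1.\tag{6}$$

Given $I_0$, the outcome for index $i$ has square-root density
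$$\phi_i=\Big(\cos\theta_i,\ \sin\theta_i\;\delta_i^{-3/2}\psi\big((\cdot-y_i)/\delta_i\big)\Big)\in\mathbb R\oplus L^2(\mathbb T).$$
The first component stands for the absence of a marker. These are nonnegative unit vectors, so
$$\Big\|\bigotimes_i\phi_i-\bigotimes_i\phi_i'\Big\|^2=2-2\prod_i\langle\phi_i,\phi_i'\rangle\le\sum_i\|\phi_i-\phi_i'\|^2.$$
By Cauchy–Schwarz, the $L^1$ distance between two probability densities is at most twice the $L^2$ distance between their square roots. Forgetting the owners and $I_0$ cannot increase it. Hence
$$\|\mu_y-\mu_{y'}\|_1\le2\,\mathbb E_{I_0}\Big(\sum_i\|\phi_i-\phi_i'\|^2\Big)^{1/2}.\tag{7}$$

Let $\chi_i=1$ if $i\in I_0$ or $\operatorname{dist}(y_i,F)\le3$, and let $\chi_i=0$ otherwise. Outside (A) and (B), we have $\delta_i'\ge3\delta_i/4$, and $\phi_i'=\phi_i$ whenever $\chi_i=0$. The derivatives of $\phi_i$ with respect to $y_i$ and $\delta_i$ have norm at most $C/\delta_i$. Therefore
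$$\|\phi_i-\phi_i'\|\le C\chi_i\,\frac{|y_i-y_i'|+|\delta_i-\delta_i'|}{\delta_i}.\tag{8}$$

We always have $|\delta_i-\delta_i'|\le2\varepsilon\max_j|g_j|$. For almost every $(x,g)$ and small enough $\varepsilon$, we have $|\delta_i-\delta_i'|\le\varepsilon(|g_i|+|g_{k_i}|)$, where $k_i$ is the nearest neighbor of $i$. The function $\max_j|g_j|\,(\sum_i\delta_i^{-2})^{1/2}$ is integrable. So (6)–(8) and the reverse Fatou lemma give
$$\limsup_{\varepsilon\to0}\frac{\Pr[\mathrm C]}\varepsilon\le C\,\mathbb E\Big(\sum_i\chi_i\delta_i^{-2}\big(|g_i|^2+|g_a|^2+|g_{k_i}|^2\big)\Big)^{1/2}.$$
Given $x$, the quantities $\delta_i$, $a$ and $k_i$ are fixed, while $y_i$ is uniform because of $u$. Thus $\mathbb E[\chi_i\mid x,g]\le C/h+3/N\le C/h$. By Jensen's inequality and $\mathbb E\delta_i^{-2}\le C$, the right side is at most $C\sqrt{N/h}$.

**Fixing the seed.** Since $h\le CN^{1/3}$, we have $N^{1/3}\le C\sqrt{N/h}$. The three estimates, (2) and Fatou's lemma show that $J$, averaged over seeds, is at most $C\sqrt{N/h}$.

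By Markov's inequality, some seed makes each of three quantities at most four times its average: the rate, the mean cutoff, and the failure probability at the end of Section 5.3. Choosing $C_0$ large makes the cutoff bounds at most $r$. This proves Theorem 3. ∎

## 6 Comparison and Application

### 6.1 Comparison of Schemes

Table 1 collects the results for a cubic cell, where $\lambda=N^{1/3}$.

**Table 1.** Jump rates for uniformly random crystals in a large cubic cell.

| Selection | Jump rate |
|---|---|
| PerCNet, with any admissible cutoff | $\Omega(N)$ |
| Any $\rho$-local scheme as in Theorem 2 | $\Omega(N/\rho^2)$ |
| Best complete scheme with mean cutoff at most $r$, for $r_0\le r\le N^{1/3}$ | $\Theta(\sqrt{N/r})$ |
| Best complete scheme, with no limit on cutoff or list length | $\Theta(N^{1/3})$ |

### 6.2 Symmetric Tilings

A *symmetric tile* is a measurable set $D\subset(\mathbb R^3)^N$ that is invariant under permuting the $N$ factors, and whose $\mathbb Z^{3N}$-translates partition space up to null sets. It is a label-independent way to choose one periodic copy of each atom.

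**Corollary 2.** The infimum of the perimeters of symmetric tiles is $\Theta(N^{2/3})$.

*Proof.* We use the following result of [20]. A set $D$ of finite volume has finite perimeter if and only if $\varepsilon^{-1}\int_D\Pr[z+\varepsilon g\notin D]\,dz$ has finite lower limit as $\varepsilon\to0$. In that case it converges to $\operatorname{Per}(D)/\sqrt{2\pi}$.

Put $L=N^{1/3}$ and $\Lambda=L\mathbb Z^3$. For almost every $x$, a symmetric tile selects the atoms $(i,v_i)$ with $(x_i+v_i)_i\in LD$. This selection commutes with relabelings. Conversely, every selection of one atom per index that commutes with relabelings comes from a symmetric tile. Let $q(\varepsilon)$ be the probability that the selection changes. For tiles of finite perimeter,
$$\lim_{\varepsilon\to0}\frac{q(\varepsilon)}\varepsilon=\frac{\operatorname{Per}(D)}{\sqrt{2\pi}\,L}.$$

For the lower bound, record all distances between selected atoms, together with their translates. This scheme attaches every atom and has $p\le q$. Theorem 1 with $r=\infty$ gives $\operatorname{Per}(D)\ge cL\sqrt{N/L}=cN^{2/3}$.

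For the upper bound, run Steps 2 and 3 on $y=x+u$ with $h=L/C_0$. Select the copy of each atom whose assigned block lies in $[0,L)^3$. The estimates for (B) and (C) apply with the term $g_a$ omitted. By Fatou's lemma, some seed has $\liminf_{\varepsilon\to0} q(\varepsilon)/\varepsilon\le CN^{1/3}$. Its tile has perimeter at most $CN^{2/3}$. ∎

## 7 Conclusion

We have determined, up to constants, the least jump rate of a complete list of distances, angles and dihedral angles for uniformly random crystals. In a cubic cell, other reference atoms improve the $\Omega(N)$ rate of PerCNet to $\Theta(\sqrt N)$ at constant mean cutoff, and to $\Theta(N^{1/3})$ without a cutoff. No finite list does better.

The results concern one species, a fixed lattice and the uniform distribution, and they do not address the distribution of stable materials. The rate counts every change of the list once, regardless of its size or its effect on a network. A single jump of our scheme may replace all of its rows. We have not given an efficient implementation of Step 2, and we have not shown that Theorem 2 is sharp for intermediate $\rho$.
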